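# A RESERVATION PRICE FOR PARALLEL SEARCH

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker explores independent projects, m at a time, and on stopping keeps the best reward found. She discounts exponentially and pays no direct search costs. A project's reward and yield time may be arbitrarily dependent. A project may also have a bounded number of stages, between which she learns and can pull out. We define a reservation price that depends only on the project, the discount rate and m. The ordering based on this price, combined with a threshold stopping rule, earns at least one quarter of the optimal value. No index ordering has a larger guarantee valid for all m. For one-stage projects with a common deterministic yield time and discount factor β per round, the same ordering with a reservation stopping rule guarantees the fraction $1/[1+(1-\beta)(1-1/m)]$. This is the best guarantee of any index for every m and β.

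## 1.0 Introduction

A firm that needs a new technology can often pursue several candidates at once, although it will adopt only one. It has n candidate projects and the capacity to operate m of them. Each project takes an uncertain time and ends with an uncertain reward. News may arrive along the way, and a disappointing project can be set aside. The firm must decide which projects to operate and when to stop and take the best reward discovered.

For m = 1 the solution is classical (Weitzman [1979], Gittins [1979], Whittle [1980]). Each project has a reservation price, computed without reference to the others, and the project with the highest price is operated.

Vishwanath [1987] studies m > 1 when all rewards are collected, and seeks restrictions on the distributions under which a predetermined order is optimal. She doubts that reservation rules can describe the solution without such restrictions. Among the problems she leaves open are pull-out options, learning, and the stopping problem in which only the best reward counts. Vishwanath [1992] takes up the stopping problem, again under ordering conditions on the distributions.

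This paper admits all three features, imposes no ordering conditions, and asks how much of the optimal value a reservation price can secure. The familiar candidates secure no fixed fraction. Weitzman's price can earn as little as about 1/m of the optimum. Dividing the interest rate in his formula by m can be arbitrarily bad, and so can ordering by expected discounted reward.

A different price works. Consider a project that reveals a reward Z after a time X, and let ρ be the discount rate. Its price is the solution z of

$$z=E\,\max\Big\{e^{-\rho X}Z,\ \frac{m-1+e^{-\rho X}}{m}\,z\Big\}. \tag{1}$$

For m = 1 this is Weitzman's equation without costs. In general, the project occupies one m-th of the capacity, and only one m-th of the fallback sum z is discounted while it runs. We prove three results for independent projects without direct costs.

1. The ordering based on (1), extended to projects with several stages, earns at least 1/4 of the optimal value with a threshold stopping rule.
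2. As m grows, the guarantee of every index ordering is at most 1/4 + o(1), even with optimal stopping. Thus 1/4 is the exact constant for guarantees that hold for all m.
3. For one-stage projects with a common deterministic yield time, (1) has the best guarantee of any index for each m and each discount factor. We compute this guarantee.

The closest earlier results concern narrower or different problems. Kleinberg and Raghu [2018] choose m random variables once, by individual scores, to maximize the expected maximum. They obtain a constant guarantee and show that no score can guarantee more than 8/9; see also Mehta et al. [2020]. This is a limiting case of the third result, which gives the exact constant m/(2m−1). Morgan and Manning [1985] and Chade and Smith [2006] study costly simultaneous sampling. Dughmi et al. [2026] study undiscounted search in batches with setup costs. They show that batching in Weitzman's order fails, and they obtain bicriteria guarantees by linear programming. Glazebrook and Wilkinson [2000] bound the loss of index-based policies on parallel machines for small discount rates, when all rewards are collected.

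The proofs use four known devices: Whittle's retirement option, the prevailing charges of Weber [1992], the capped values of Kleinberg, Waggoner and Weyl [2016], and the median threshold of Samuel-Cahn [1984]. The new elements are the price, the matching counterexample, and the treatment of the delays that projects impose on one another. These delays make the discounted rewards dependent, so the usual prophet inequality does not apply.

Section 2 gives the model and the main theorems. Section 3 treats equal yield times. Section 4 contains examples, including the proof that 1/4 cannot be improved. The guarantee is proved in section 5, and section 6 concludes.

## 2.0 The Model and the Main Result

There are n projects and m machines. Time is measured so that ρ = 1. We make the following assumptions.

**(A.1)** A project consists of N ≥ 1 stages, where N is a bounded random variable. Each stage has a positive, finite random duration and ends with a signal. The last stage reveals a reward Z ≥ 0 with finite mean. Durations, signals and reward may have any joint distribution.[1]

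**(A.2)** Different projects are independent. A project does not change while it is not operated.

**(A.3)** A machine operates at most one project at a time, and a project uses at most one machine. A stage runs without interruption unless the whole search stops. Between stages a project may be set aside and later resumed.

**(A.4)** Decisions are made at time zero and whenever a stage ends. The decision maker either stops, or continues and assigns some or all of the free machines. Stopping at time T yields $e^{-T}$ times the largest reward revealed. The payoff is zero if no reward has been revealed or if she never stops. There are no other costs.

Let $V^*$ be the supremum of the expected payoff over all strategies. One-stage projects are those of Vishwanath [1987]. Stages of unit length give learning in discrete time with a pull-out option in every period. It is convenient to regard the complete history of each project as drawn in advance and revealed by operation.

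Consider one project, omitting its subscript. Let $\mathcal F_k$ be the information revealed by its first k stages, including whether it has finished, and let $A_k$ be their total duration. Put

$$X=A_N,\qquad Y=e^{-X}Z,\qquad \kappa=1-\frac1m,\qquad G(a)=\kappa+\frac{e^{-a}}m,\qquad G_k=G(A_k).$$

Thus Y is the present value of the reward if the project never waits. For z ≥ 0 define

$$v_k(z)=\begin{cases}\max\{zG_k,\ Y\}&\text{if }N=k,\\ \max\{zG_k,\ E[v_{k+1}(z)\mid\mathcal F_k]\}&\text{if }N>k.\end{cases}$$

The *reservation price* $z_k$ is the least z ≥ 0 with $v_k(z)=zG_k$. For a finished project it is $Y/G_N$.

By backward induction, $v_k$ is nondecreasing with slope at most $G_k$. For an unfinished project, $E[v_{k+1}(z)\mid\mathcal F_k]-zG_k$ is therefore continuous and strictly decreasing in z, from a nonnegative value to −∞. Its unique zero is $z_k$. With one stage, $z_0$ is the solution of (1).

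The *standing* of the project is its lowest price so far,

$$\zeta_k=\min\{z_0,\dots,z_k\}.$$

We say that stage k+1 has standing $\zeta_k$. The final standing $\zeta_N$ is written $\xi$, or $\xi_j$ for project j.

**The ordering π\*.** At each moment operate the m unfinished projects of highest standing, or all of them if fewer remain. Break ties in favor of lower project numbers.

Standings never rise, and they change only when a stage ends. Hence π\* never interrupts a stage, and it sets a project aside only when that project's standing has just fallen. For one-stage projects it is a predetermined order.

**The stopping rule.** Let θ be a median of $\max_j\xi_j$. Say that project j *qualifies* if $\xi_j>\theta$, with equality resolved so that the probability that no project qualifies is exactly 1/2. Stop when a qualifying project finishes.

To resolve equality, choose a project i and a probability α. Projects j < i use the condition $\xi_j\ge\theta$, and projects j > i use $\xi_j>\theta$. Project i uses the weak inequality with probability α, according to a coin tossed at time zero. As i and α vary, the probability that no project qualifies moves continuously from $\Pr(\max_j\xi_j\le\theta)\ge1/2$ to $\Pr(\max_j\xi_j<\theta)\le1/2$. So a suitable choice exists.

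**Theorem 1:** *Under (A.1)–(A.4), for every m and n, the ordering π\* with this stopping rule has expected payoff at least $V^*/4$.*

By an *index* we mean any assignment of real numbers to the distributions of one-stage projects. It may depend on m and ρ, and need not be continuous or monotone. A strategy *follows* the index if it starts projects in decreasing order of index, without skipping, with ties broken by project number. It may leave machines idle and use any stopping rule.

**Theorem 2:** *For every ε > 0 there is an $m_0$ with the following property. For every $m\ge m_0$ and every index, there is a finite set of one-stage projects with $V^*>0$ on which every strategy following the index earns at most $(1/4+\varepsilon)V^*$.*

Theorem 2 is proved in section 4 and Theorem 1 in section 5. Two preliminary results are needed. The first converts rewards into payments for machine time.

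Define a project's *surplus* by $\varphi_k=v_k(\zeta_k)-\zeta_kG_k\ge0$. Then

$$\varphi_0=0,\qquad \varphi_k=0\ \text{ if }\zeta_k<\zeta_{k-1},\qquad Y=\varphi_N+\xi\,G(X). \tag{2}$$

If a stage of standing ζ occupies the time interval [s, t], call $\zeta(e^{-s}-e^{-t})/m$ its *rent*. A stage in progress when search stops is counted for its full duration.

**Proposition 1:** *Fix a project and a strategy. Let ν be the number of its stages that are started, and let stage k+1 start at time $A_k+d_k$. Conditional on the complete histories of the other projects and on the strategy's random choices,*

$$E[e^{-d_{\nu-1}}\varphi_\nu]\le E[\text{total rent of the project}],$$

*where the term on the left is zero if ν = 0. Equality holds if the project is made to wait only when its surplus is zero.*

**Proof:** Suppose N > k. Since $\zeta_k\le z_k$, we have $v_k(\zeta_k)=E[v_{k+1}(\zeta_k)\mid\mathcal F_k]$. Moreover $v_{k+1}(\zeta_k)-\zeta_kG_{k+1}=\varphi_{k+1}$. This is the definition if the standing is unchanged, and both sides vanish if it falls. Therefore

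$$E[\varphi_{k+1}-\varphi_k\mid\mathcal F_k]=\zeta_k\,E[G_k-G_{k+1}\mid\mathcal F_k].$$

Under the stated conditioning, $\mathcal F_k$ determines whether and when stage k+1 is started. The rent of that stage is $e^{-d_k}\zeta_k(G_k-G_{k+1})$. So the expected total rent equals the expectation of

$$\sum_{k<\nu}e^{-d_k}(\varphi_{k+1}-\varphi_k)=e^{-d_{\nu-1}}\varphi_\nu+\sum_{k=1}^{\nu-1}(e^{-d_{k-1}}-e^{-d_k})\varphi_k.$$

The last sum is nonnegative because $d_k$ is nondecreasing. It vanishes under the stated condition. ∎

The second result bounds $V^*$ one price level at a time. For λ ≥ 0, let $\tau_j(\lambda)$ be the total duration of the stages of project j whose standing exceeds λ. With $I(\cdot)$ denoting an indicator, put

$$\gamma_j(\lambda)=\frac{1-e^{-\tau_j(\lambda)}}m+I(\xi_j>\lambda)\,G(X_j). \tag{3}$$

Note that $\gamma_j(\lambda)=1$ when $\xi_j>\lambda$. Let

$$\Gamma(\lambda)=\sum_jE\,\gamma_j(\lambda),\qquad P(\lambda)=\Pr(\max_j\xi_j>\lambda).$$

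**Proposition 2:** $\displaystyle V^*\le\int_0^\infty\min\{1+\kappa P(\lambda),\ \Gamma(\lambda)\}\,d\lambda.$

**Proof:** Suppose a strategy stops at T and takes the reward of project J. Its payoff is $e^{-d}Y_J$, where $d=T-X_J$ is at least the delay of J's last stage. By (2) and Proposition 1, the expected payoff is at most the expectation of all rents plus $e^{-d}\xi_JG(X_J)$. Writing each standing ζ as $\int_0^\infty I(\zeta>\lambda)\,d\lambda$, this bound becomes $\int_0^\infty E\,W(\lambda)\,d\lambda$, where

$$W(\lambda)=r(\lambda)+I(\xi_J>\lambda)\Big(\kappa e^{-d}+\frac{e^{-T}}m\Big). \tag{4}$$

Here r(λ) is 1/m times the discounted machine time of the started stages whose standing exceeds λ. The second term is absent if no reward is taken.

Since $r(\lambda)\le\sum_j(1-e^{-\tau_j(\lambda)})/m$, we have $W(\lambda)\le\sum_j\gamma_j(\lambda)$. Also r(λ) ≤ 1. If a reward is taken, then T is the end of a stage, so at most m−1 stages extend beyond T. In that case $r(\lambda)\le1-e^{-T}/m$. Hence $W(\lambda)\le1+\kappa I(\max_j\xi_j>\lambda)$. ∎

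## 3.0 The Case of Equal Yield Times

Suppose every project has one stage of the same deterministic length x. Search then proceeds in rounds. Put $\beta=e^{-x}$ and $G=G(x)=1-(1-\beta)/m$.

In this section $z_j$ denotes the price of project j, the solution of $z_j=E\max\{Y_j,Gz_j\}$. Number the projects so that $z_1\ge\dots\ge z_n$, and put $z_{n+1}=0$. The *reservation stopping rule* stops after the first round at whose end the largest revealed Y is at least G times the next price in the list.

**Theorem 3:** *In this case π\* with the reservation stopping rule earns at least*

$$\frac{V^*}{1+(1-\beta)(1-1/m)}.$$

*For each m and β, no index guarantees a larger fraction of $V^*$.*

**Proof:** Let R(λ) be 1/m times the discounted machine time of the projects with $z_j>\lambda$ when π\* is run without stopping. This number is deterministic. Define

$$\Phi=\int_0^\infty\big[P(\lambda)+(1-P(\lambda))R(\lambda)\big]\,d\lambda.$$

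We first bound $V^*$. In (4) we have r(λ) ≤ R(λ) ≤ 1, because π\* runs these projects as early as possible. If a reward is taken, no stage extends beyond T, so $r(\lambda)\le1-e^{-T}$. Also $e^{-d}=e^{-T}/\beta$ and $e^{-T}\le\beta$. Thus

$$W(\lambda)\le1+\kappa e^{-T}(1/\beta-1)\le1+\kappa(1-\beta).$$

When no $\xi_j$ exceeds λ, we have W(λ) ≤ R(λ). It follows that $V^*\le[1+\kappa(1-\beta)]\Phi$.

Next we show that the rule earns at least Φ. Let J be the least j with $\max_{i\le j}Y_i\ge Gz_{j+1}$, and put $u_j=\beta^{\lceil j/m\rceil-1}$. The rule stops after the round containing J, and earns at least $u_J\max_{i\le J}Y_i$.

Project j has final standing $\xi_j=\min\{z_j,Y_j/G\}$. Its final surplus $s_j=(Y_j-Gz_j)^+$ has mean $z_j(1-\beta)/m$. For j < J we have $Y_j<Gz_J$. Hence $s_j=0$ for these j, and

$$\max_{i\le J}Y_i=s_J+G\max_{i\le J}\xi_i.$$

The event {J ≥ j} is independent of $Y_j$. The expected payoff is therefore at least

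$$\int_0^\infty E\Big[\frac{1-\beta}m\sum_{j\le J}u_jI(z_j>\lambda)+u_JG\,I\big(\max_{i\le J}\xi_i>\lambda\big)\Big]d\lambda. \tag{5}$$

Fix λ. If $z_j>\lambda$ and $\xi_i\le\lambda$ for all i < j, then $Y_i\le G\lambda$ for those i, and so J ≥ j. Consequently the bracket in (5) equals R(λ) when no $\xi_j$ exceeds λ.

Otherwise let j be the first project with $\xi_j>\lambda$. Then J ≥ j. Moreover $z_J>\lambda$: this is clear if J = j, and if J > j it follows from $Gz_J>Y_j>G\lambda$. The bracket now equals

$$\frac{1-\beta}m\sum_{i<J}u_i+u_J.$$

This is at least 1, since the complete rounds before that of J contribute $1-u_J$. So (5) is at least Φ.

For sharpness, take a safe type with Y = 1. Take a risky type with $Y=(1-\beta)/(m\delta)$ with probability δ, and Y = 0 otherwise. List mM copies of the type with the weakly higher index, followed by m copies of the other. Whichever type comes first, a strategy following the index earns at most $1+\beta^M$. One round with one safe project and m−1 risky ones earns an amount tending to $1+\kappa(1-\beta)$ as δ → 0. Let M → ∞. ∎

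For m = 1, Theorem 3 asserts that Weitzman's rule is optimal. For every m the guarantee is at least $1/(2-\beta)$, so little is lost when rounds are short.

For m ≥ 2 the proof also applies with β = 0 and the distributions of the $Y_j$ held fixed. Only the first round then has value, and (4) gives $W(\lambda)\le1+\kappa$ directly. This is the one-time selection of m random variables to maximize their expected maximum. The score defined by $z=E\max\{Y,(1-1/m)z\}$ therefore guarantees the fraction m/(2m−1), and no score guarantees more.

## 4.0 Examples

The first three examples show that other natural indices fail. The fourth shows that direct costs cannot be admitted. The fifth proves Theorem 2. All projects have one stage, and m ≥ 2. A *long shot of mean μ* has Y = μ/δ with a small probability δ, and Y = 0 otherwise.

**Example 1 (Weitzman's price):** Let yield times be equal. A safe project with Y = 1 has Weitzman price 1. A long shot of mean 1−β has a Weitzman price below 1. Given many copies of each, a strategy following these prices earns at most about 1. Running long shots on all machines earns nearly m when δ is small.

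**Example 2 (interest rate divided by m):** Consider the index defined by $z=E[e^{-X/m}\max\{Z,z\}]$. Take m projects with X = L and $Z=2e^{L/m}$, each of index 2. Add one project with X = Z = 1, whose index is below 1. Following the index earns at most $2e^{-\kappa L}$, which tends to zero as L grows. But $V^*\ge1/e$.

**Example 3 (expected discounted reward):** Take m projects with X = L and Y = 2, and many long shots of mean 1 and yield time x. For large L, ordering by EY earns at most about 2. Running the long shots first earns nearly $m/(1-e^{-x})$, which is unbounded as x → 0.

**Example 4 (direct costs):** Let yield times be equal, with β so small that later rounds are negligible. Suppose a cost is paid when a project starts, and let the index depend on it. Take a long shot of mean $1+m^{-1/2}$ and cost 1. Take a safe project with Y = C+1 and cost C, where C exceeds the long shot's prize.

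If the long shot has the weakly higher index, list one long shot and then one safe project. Following the index earns at most about $m^{-1/2}$, while the safe project alone earns 1. Otherwise list m safe projects and then m long shots. Following the index earns at most about 1, while the long shots earn nearly $\sqrt m$. Thus with costs no index guarantees more than $m^{-1/2}$.

**Example 5 (proof of Theorem 2):** The idea is to force a choice between accepting a safe reward and waiting for risky ones, although a different order would obtain the benefit of both.

Fix an integer K ≥ 2. Put η = 1/K and $U=\{1/K,\dots,(K-1)/K\}$. Choose an integer M and p ∈ (0,1) such that

$$\sum_{i=0}^{M-1}\big((1-p)u\big)^i\ge\frac{1-\eta}{1-u}\qquad\text{for all }u\in U. \tag{6}$$

Choose ℓ with $(1-\eta)^\ell\le1/8$. Let m be any integer large enough that $1/m\le\eta$ and $(mp)^{-1/2}\le\eta$, and fix an index. The remaining parameter L will tend to infinity. The index may select different cases below for different L. There are only finitely many cases, so the o(1) terms are uniform.

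*Safe types.* For 0 ≤ k ≤ ℓ, let $\mathrm{Safe}_k$ have $X=(2k+1)L$ and $Y=(1-\eta)^k$.

Suppose the index of $\mathrm{Safe}_\ell$ is at least that of $\mathrm{Safe}_0$. List m copies of the former and then one of the latter. Following the index earns at most $\max\{1/8,e^{-L}\}$, while $V^*\ge1$, and we are done. Otherwise there is a k < ℓ such that the index of $\mathrm{Safe}_k$ is at least that of $\mathrm{Safe}_{k+1}$. Put $b=(1-\eta)^k$ and $t^*=(2k+2)L$.

*Risky types.* For u ∈ U, define Risky(u) as follows. With probability 1−p it is *short*: X = ln(1/u) and Y = 0. With probability p it is *long*: $X=t^*$. A long project has $Y=Lbu/(mp)$ with probability 1/L, and Y = 0 otherwise. Thus EY = bu/m.

Let u′ be the least element of U for which the index of Risky(u′) is at least that of $\mathrm{Safe}_k$. If there is none, put u′ = 1. Put u = u′−η. List the following three groups in order:

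1. m copies of Risky(u′), omitted if u′ = 1;
2. m copies of $\mathrm{Safe}_k$;
3. one $\mathrm{Safe}_{k+1}$ and, if u > 0, (m−1)M copies of Risky(u).

A strategy following the index starts the groups in this order.

*Value of following the index.* Take L > M ln K. No project of group 3 starts before one of group 2 has finished. So group 3 starts no earlier than L and contributes o(1). No project of group 2 starts before time ln(1/u′), so its reward is worth at most bu′. If that reward is collected at or after $t^*$, it is worth at most $be^{-L}$.

Group 1 reveals no positive reward before $t^*$. Let B be the number of its projects that are long. Given their yield times, the decision whether to stop before $t^*$ is independent of their rewards. The conditional mean of the sum of their Y's is $bu'B/(mp)$. Since B is binomial with parameters m and p, the expected payoff is at most

$$bu'\,E\max\{1,\ B/(mp)\}+o(1)\le bu'(1+\eta)+o(1).$$

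The final bound also holds when group 1 is omitted.

*Value of another order.* Run $\mathrm{Safe}_{k+1}$ on one machine. If u > 0, run up to M copies of Risky(u) in succession on each other machine, ending with the first long one. Stop at the first positive reward.

All the risky projects that are started finish before the safe one. Given the yield times, the probability that any of them pays is at most m/L. By (6),

$$V^*\ge\Big(1-\frac mL\Big)\Big[b(1-\eta)+(m-1)\frac{bu}m\cdot\frac{1-\eta}{1-u}\Big]\ge\frac{b(1-\eta)^2}{1-u}-o(1).$$

Since $u'(1-u)\le1/4+\eta$, the ratio of the two values is at most

$$\Big(\frac14+\eta\Big)\frac{1+\eta}{(1-\eta)^2}+o(1).$$

Choosing K large, and then L large, proves Theorem 2. ∎

## 5.0 Proof of the Guarantee

Theorem 1 is proved through four lemmas. The first two concern schedules with all histories fixed.

A *test* c is one of two kinds of condition on standings. The test λ, for λ > θ, requires a standing greater than λ. The test ∗ is the comparison with θ used in the stopping rule, including its treatment of equality. We regard the coin as part of the history of the project to which it applies.

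The stages of a project that pass a test form an initial segment. Under π\*, a passing stage has priority over every nonpassing stage of another project. Hence the nonpassing stages do not affect the timing of the passing ones.

Let $I_j(c)$ indicate that the final standing of project j passes c. Define $\gamma_j(c)$ as in (3), using the passing stages and $I_j(c)$. Again $\gamma_j(c)=1$ when $I_j(c)=1$.

Write $[n]=\{1,\dots,n\}$. For $F\subseteq[n]$, let $S_c(F)$ be the schedule that applies π\*, without stopping, to the passing stages of the projects in F. Define

$$R_c(F)=\frac1m\int_0^\infty e^{-t}\,(\text{number of busy machines in }S_c(F)\text{ at time }t)\,dt\ \le1.$$

Let $D_j(c)$ be the total time project j waits in $S_c([n])$ before completing its passing stages. The test is suppressed when it is fixed. The *age* of a project is the amount of operation it has received.

**Lemma 1:** *Let $F\subseteq F'$. Apply π\* to the passing stages of F and, separately, to those of F′, from arbitrary initial ages. If every project of F is initially at least as old in the first system as in the second, this remains true at all times. In particular, $R(F)\le R(F')$.*

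**Proof:** Ages are continuous and piecewise linear, with finitely many pieces. Suppose the inequalities hold up to time t but fail immediately afterwards. Then some i ∈ F has the same age in both systems at t, and is operated just after t in the second system only.

So i has passing work left, and m projects of F with passing work left outrank it in the first system. These projects are no older in the second system. They therefore have passing work left there too, with standings at least as high. They outrank i in the second system, a contradiction.

Starting from age zero, it follows that at every time at least as many projects have work left in S(F′) as in S(F). So at least as many machines are busy. ∎

**Lemma 2:** *Let Q be a set of q projects, and let j ∈ Q. Then*

$$1-e^{-D_j}\le R([n]\setminus Q)+\frac{q-1}m\,(1-e^{-D_j}). \tag{7}$$

*In particular,*

$$e^{-D_j}\ge1-R([n]\setminus\{j\}). \tag{8}$$

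**Proof:** Put $F=[n]\setminus\{j\}$. Let w(t) be the time j has waited by time t in S([n]). We claim that every project of F is at least as old at time t in S([n]) as at time w(t) in S(F).

While j waits, the projects of F evolve as they would by themselves, and Lemma 1 preserves the comparison. At other times w is constant and their ages in S([n]) cannot fall. This proves the claim.

Whenever j waits, m projects of F have passing work left. By the claim, they also have work left at time w(t) in S(F). So all machines are busy in S(F) throughout $[0,D_j)$, and at least m−q+1 of them operate projects outside Q.

By Lemma 1, the total age of the projects outside Q is at every time at least as large in $S([n]\setminus Q)$ as in S(F). Discounted machine time is the integral of $e^{-t}$ times total age. Therefore

$$R([n]\setminus Q)\ge\frac{m-q+1}m\,(1-e^{-D_j}),$$

which is (7). ∎

From now on, Q is the random set of qualifying projects and q = |Q|. Thus $\Pr(q=0)=1/2$. Let $O_j$ be the event that no project other than j qualifies. It is independent of project j, and $\Pr(O_j)\ge1/2$. Put

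$$\bar R(c)=E[R_c([n])\mid q=0].$$

**Lemma 3:** *For every test c and every fixed set F,*

$$E[R_c(F)\mid\text{no project of }F\text{ qualifies}]\le\bar R(c).$$

**Proof:** $R_c(F)$ depends only on the projects of F. By independence, the left side equals $E[R_c(F)\mid q=0]$. Now apply Lemma 1. ∎

The next lemma separates the payoff of the rule by price level. Define

$$h_j(c)=\frac1m\int_0^\infty e^{-t}\,I\big(j\text{ is operated at }t\text{ in }S_c([n])\big)\,dt+I_j(c)\,e^{-D_j(c)}G(X_j).$$

Project j reaches age a in this schedule no later than time $a+D_j(c)$. Hence

$$h_j(c)\ge e^{-D_j(c)}\gamma_j(c),\qquad\text{and also}\qquad\sum_jh_j(c)\ge R_c([n]). \tag{9}$$

Put $H(c)=\sum_jE[h_j(c);\,O_j]$, where $E[\,\cdot\,;O]$ denotes expectation restricted to the event O. When q ≥ 1, let J be the first qualifying project to finish, with ties broken by number.

**Lemma 4:** *The expected payoff of the rule is at least $\theta H_0+\int_\theta^\infty H(\lambda)\,d\lambda$, where*

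$$H_0=H(*)+\kappa\,E[e^{-D_J(*)};\ q\ge2].$$

**Proof:** When q ≥ 1, the payoff is at least $e^{-D_J(*)}Y_J$. By (2), $Y_J\ge\theta\kappa$. This accounts for the term with q ≥ 2. The event q = 1 contributes at least

$$\sum_jE\big[I_j(*)\,e^{-D_j(*)}Y_j;\ O_j\big]. \tag{10}$$

Apply Proposition 1 to project j and the strategy $S_*([n])$. This strategy makes a project wait only at the outset or just after its standing has fallen, so equality holds.

If j is started but does not qualify, its standing falls at the end of its last passing stage, and its surplus is then zero. If j qualifies, its final surplus is $Y_j-\xi_jG(X_j)$. Since $O_j$ depends only on the other projects, the j-th term of (10) equals

$$E\big[\text{rent of }j+I_j(*)\,e^{-D_j(*)}\xi_jG(X_j);\ O_j\big].$$

Every standing ζ that appears here is at least θ, so $\zeta=\theta+\int_\theta^\infty I(\zeta>\lambda)\,d\lambda$. Stages passing λ have the same timing in $S_\lambda([n])$ and $S_*([n])$. The expression inside the expectation is therefore $\theta h_j(*)+\int_\theta^\infty h_j(\lambda)\,d\lambda$. Sum over j. ∎

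**Proof of Theorem 1:** We compare Lemma 4 with Proposition 2, first above θ and then below it.

*Levels above θ.* Fix λ > θ and write $\bar R=\bar R(\lambda)$. Both $O_j$ and $R_\lambda([n]\setminus\{j\})$ are independent of project j. By (9), (8) and Lemma 3,

$$H(\lambda)\ge\sum_jE[\gamma_j(\lambda)]\;E\big[1-R_\lambda([n]\setminus\{j\});\ O_j\big]\ge\tfrac12\,\Gamma(\lambda)(1-\bar R). \tag{11}$$

For a second bound, note that $O_j$ contains the disjoint events {q = 0} and $O_j\cap\{\xi_j>\lambda\}$. On the first we use the second inequality of (9). On the second $\gamma_j(\lambda)=1$, and we argue as in (11). This gives

$$H(\lambda)\ge\tfrac12\bar R+\tfrac12(1-\bar R)\sum_j\Pr(\xi_j>\lambda)\ge\tfrac12\big[\bar R+(1-\bar R)P(\lambda)\big]. \tag{12}$$

If $\bar R\le1/2$, then (11) gives $H(\lambda)\ge\Gamma(\lambda)/4$. If $\bar R\ge1/2$, then (12) gives $H(\lambda)\ge(1+P(\lambda))/4$. In either case,

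$$H(\lambda)\ge\tfrac14\min\{1+\kappa P(\lambda),\ \Gamma(\lambda)\}. \tag{13}$$

*Levels below θ.* Now use the test ∗. Separating the cases q = 0, q = 1 and q ≥ 2, and applying (9), we obtain

$$H_0\ge E[R([n]);\,q=0]+E[e^{-D_J};\,q=1]+E[\kappa e^{-D_J};\,q\ge2].$$

When q = 1, (8) gives $e^{-D_J}\ge1-R([n]\setminus Q)$. When q ≥ 2, put $y=1-e^{-D_J}$. By (7),

$$\kappa e^{-D_J}=1-y-\frac{1-y}m\ge1-R([n]\setminus Q)-\frac{(q-1)y+1-y}m\ge1-R([n]\setminus Q)-\frac{q-1}m.$$

Conditional on Q, the projects outside Q are conditioned only on not qualifying. Lemma 3 therefore gives $E[R([n]\setminus Q)\mid Q]\le\bar R(*)$. It follows that

$$H_0\ge\tfrac12\bar R(*)+\tfrac12\big(1-\bar R(*)\big)-\frac{E(q-1)^+}m=\frac12-\frac{E(q-1)^+}m.$$

Let $p_j$ be the probability that j qualifies. Since $\prod_j(1-p_j)=1/2$, we have $Eq=\sum_jp_j\le\ln2$. Hence

$$E(q-1)^+=Eq-\tfrac12\le\ln2-\tfrac12<\tfrac14,$$

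and

$$H_0\ge\frac12-\frac1{4m}=\frac{1+\kappa}4. \tag{14}$$

By Lemma 4, (13) and (14), the expected payoff is at least

$$\frac14\Big[\theta(1+\kappa)+\int_\theta^\infty\min\{1+\kappa P(\lambda),\ \Gamma(\lambda)\}\,d\lambda\Big].$$

By Proposition 2 this is at least $V^*/4$. ∎

## 6.0 Conclusions

In discounted parallel search among independent projects without direct costs, projects can be ranked one at a time with a bounded proportional loss. The appropriate price charges each project for its share of the interest on the fallback sum. The resulting ordering secures one quarter of the optimal value, with learning and pull-out options, and no index has a better guarantee over all capacities. For one-stage projects of equal deterministic length, the same price has the best guarantee at every capacity and discount factor.

Several questions remain. For general yield times we have not found the best constant for a given finite m. Example 5 uses rewards that are larger when yield times are longer. If each reward is independent of its yield time, Theorems 1 and 3 place the best constant for one-stage projects between 1/4 and 1/2, and its value is open. Dependence across projects and capacity that grows over time are not covered. With direct costs, Example 4 shows that a constant guarantee requires more than following an index.

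## Footnotes

[1] Signals take values in standard Borel spaces, and conditional expectations are taken with respect to fixed regular conditional distributions. The functions $v_k$ are then measurable in the history and continuous in z, so the reservation prices are measurable.
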